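# A short proof of the overparametrization bounds for quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding parameters to a Quantum Neural Network (QNN) eventually stops adding directions in which it can move. Larocca, Ju, García-Martín, Coles and Cerezo quantified this by showing that the dimension of the dynamical Lie algebra bounds the rank of the quantum Fisher information matrix, the model capacity, and the rank of the Hessian at an optimum. Here we derive all these bounds from one observation: each column of each matrix involved is a linear function of one element of the algebra. For the quantum Fisher information, this removes one step from an argument that was already short. For the Hessian, it replaces a long spectral calculation by two differentiations, under a weaker hypothesis. We also show by example that "optimum" cannot mean optimum at a fixed depth, and we correct the accompanying claim about the critical number of parameters.

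## I. Introduction

Parametrized quantum circuits often become much easier to train once they have enough parameters. Larocca *et al.* [1] related this transition to the Dynamical Lie Algebra (DLA) of the circuit. Their main result is that the dimension of the DLA bounds the rank of the Quantum Fisher Information Matrix (QFIM) at every point, and the rank of the Hessian at an optimum. They also bound the capacity measures of Refs. [2, 3].

The proofs in Ref. [1] split the QFIM and the Hessian into rank-one terms and expand those terms in a basis of the DLA. Haug and Kim [4] adapted this method to a data-dependent Fisher matrix. Shorter arguments for the QFIM have since appeared. One pulls back the Fubini–Study metric from the orbit of the input state [5]. The shortest we know is that of Seksaria, Desu and Prabhakar [6, Sec. 3]. They note that the derivatives of the state lie in its image under the DLA, and identify the QFIM as a Gram matrix of projected derivatives. We know of no later proof of the Hessian bound for a general DLA. A recent formalization in Lean [7] derives that bound from hypotheses which it leaves unproved.

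In this work we prove all four theorems of Ref. [1] by counting independent columns. The starting point is the standard fact, also used in Ref. [1], that every derivative of the circuit is the circuit times an element of the DLA. We prove this fact, and no proof below relies on a cited result. Theorems 1–4 follow the numbering of the September 2021 version of Ref. [1], to which all our comments refer.

## II. Results

### A. Quantum Neural Networks

Let $H_1,\dots,H_K$ be traceless Hermitian operators on $\mathcal H=\mathbb C^d$. An $L$-layered periodic QNN has $M=KL$ parameters and takes the form

$$
U(\boldsymbol\theta)=W_M\cdots W_1,\qquad W_j=e^{\theta_jG_j},\qquad G_j=-iH_j, \tag{1}
$$

where $H_{j+K}=H_j$. It sends each state $|\psi_\mu\rangle$ of a finite training set $\mathcal S$ to $|\phi_\mu\rangle=U(\boldsymbol\theta)|\psi_\mu\rangle$. We write $\partial_j=\partial/\partial\theta_j$. Spans, linear maps and dimensions of operator spaces are taken over $\mathbb R$.

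### B. Quantum Landscape Theory

Let us recall the objects that enter the bounds.

**Definition 1 (Dynamical Lie Algebra).** The DLA $\mathfrak g$ is the smallest real vector space of matrices that contains $G_1,\dots,G_K$ and is closed under commutators. Given a subspace $\mathcal H_{\mathcal S}\subseteq\mathcal H$ that contains $\mathcal S$ and is invariant under every $H_k$, we denote by $\mathfrak g_{\mathcal S}$ the space of restrictions $A|_{\mathcal H_{\mathcal S}}$ with $A\in\mathfrak g$.

The elements of $\mathfrak g$ are anti-Hermitian. In Ref. [1], $\mathcal H_{\mathcal S}$ is the symmetry sector of the data, or all of $\mathcal H$ if the data respect no symmetry.

The QFIM of the $\mu$-th training state has entries

$$
[F_\mu(\boldsymbol\theta)]_{ij}=4\operatorname{Re}\,\langle\partial_i\phi_\mu|\bigl(1-|\phi_\mu\rangle\langle\phi_\mu|\bigr)|\partial_j\phi_\mu\rangle . \tag{2}
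$$

**Definition 2 (Overparametrization).** Let $R_\mu$ be the largest rank of $F_\mu$ over all depths and parameter values. A QNN is overparametrized if, at some $\boldsymbol\theta$, $\operatorname{rank}F_\mu(\boldsymbol\theta)=R_\mu$ for every $\mu$. The least $M$ for which this happens is denoted $M_c$.

Next, suppose that input $\mu$ is drawn with probability $p_\mu$ and that the output is measured with effects $E_y$. The joint distribution is $p(\mu,y)=p_\mu\langle\phi_\mu|E_y|\phi_\mu\rangle$, and its classical Fisher matrix is $\widetilde F=\mathbb E[\nabla\log p\,(\nabla\log p)^{T}]$. The two capacity measures are

$$
D_1(\boldsymbol\theta)=\sum_\mu p_\mu\operatorname{rank}F_\mu(\boldsymbol\theta),\qquad D_2=\max_{\boldsymbol\theta}\operatorname{rank}\widetilde F(\boldsymbol\theta). \tag{3}
$$

### C. Theoretical Results

We now state the bounds. Their complete proofs are in the Methods.

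**Theorem 1.** *Every training state satisfies $R_\mu\le\dim(\mathfrak g_{\mathcal S})$.*

Thus no depth gives access to more than $\dim(\mathfrak g_{\mathcal S})$ directions in state space. The same number limits the capacity.

**Theorem 2.** *One has $D_1(\boldsymbol\theta)\le\dim(\mathfrak g_{\mathcal S})$ and $D_2\le\dim(\mathfrak g_{\mathcal S})$. For an overparametrized QNN, $D_1$ attains its largest possible value at some point.*

To treat the Hessian, take real coefficients $c_\mu$, a Hermitian operator $O$, and the loss

$$
\mathcal L(\boldsymbol\theta)=\operatorname{Tr}[\sigma\widetilde O],\qquad \sigma=\sum_\mu c_\mu|\psi_\mu\rangle\langle\psi_\mu|,\qquad \widetilde O=U^\dagger OU. \tag{4}
$$

The proof in Ref. [1] takes an optimum $\boldsymbol\theta_*$ to be a point where $U(\boldsymbol\theta_*)$ minimizes the loss over all unitaries. The loss is then stationary along each curve $U(\boldsymbol\theta_*)e^{tA}$, which gives

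$$
\operatorname{Tr}\bigl([A,\sigma]\,\widetilde O(\boldsymbol\theta_*)\bigr)=0\qquad\text{for all }A\in\mathfrak g. \tag{5}
$$

This consequence is all we need.

**Theorem 3.** *Let $\boldsymbol\theta_*$ be an optimum in the above sense, or any other point satisfying Eq. (5). Then, with $r=\min\{\operatorname{rank}\sigma,\operatorname{rank}O\}$,*

$$
\operatorname{rank}\nabla^2\mathcal L(\boldsymbol\theta_*)\le\min\{\dim(\mathfrak g_{\mathcal S}),\;2dr-r^2-r\}.
$$

In particular, it is enough that $U(\boldsymbol\theta_*)$ minimize the loss over the group generated by $e^{\mathfrak g}$. The last theorem concerns the compilation of a target unitary $V$.

**Theorem 4.** *Let $\mathcal L_1=2d-2\operatorname{Re}\operatorname{Tr}[V^\dagger U]$ and $\mathcal L_2=1-|\operatorname{Tr}[V^\dagger U]|^2/d^2$. Their Hessians have rank at most $\dim(\mathfrak g)$ wherever $U=V$ and $U=e^{i\varphi}V$, respectively.*

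These losses involve the whole Hilbert space, so here $\mathfrak g_{\mathcal S}=\mathfrak g$.

### D. Limits of the Bounds

Two statements in Ref. [1] suggest more than the theorems above. The following propositions address them. They are proved in the Supplementary Information and play no role in the proofs of Theorems 1–4.

First, one might read "optimum" in Theorem 3 as a minimizer over $\boldsymbol\theta\in\mathbb R^M$ at the given depth. Under that reading the statement is false.

**Proposition 1.** *For every even $M\ge4$ there is an overparametrized single-qubit QNN with $\dim(\mathfrak g)=3$, and a loss of the form (4), whose Hessian has rank $M$ at a global minimizer over $\mathbb R^M$.*

Second, Ref. [1] infers from Theorem 1 that $M\ge\dim(\mathfrak g_{\mathcal S})$ suffices for overparametrization. An upper bound on a rank does not say when that rank is reached. The claim turns out to hold for two generators and to fail in general.

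**Proposition 2.** *Assume that $H_1$ does not vanish on $\mathcal H_{\mathcal S}$. If*

$$
M\ge1+(K-1)\bigl(\dim(\mathfrak g_{\mathcal S})-1\bigr),
$$

*then for almost every $\boldsymbol\theta$ one has $\operatorname{rank}F_\mu(\boldsymbol\theta)=R_\mu$ for all $\mu$. For $K=2$ the condition reads $M\ge\dim(\mathfrak g_{\mathcal S})$. For $K=4$ there is a QNN with $M_c>\dim(\mathfrak g)$.*

## III. Discussion

The four bounds have a common cause: a linear relation among the derivatives of the circuit is also a relation among the columns of each matrix. The table lists the earlier steps that this makes unnecessary.

| Bound | Earlier steps no longer needed | Replacement |
|---|---|---|
| QFIM | Rank-one decomposition and two basis expansions [1]; or the orbit as a manifold [5]; or the Gram representation [6] | Eq. (2) is linear in $\partial_j\phi_\mu$ |
| Capacity | Classical–quantum Fisher inequality, operator monotonicity, and a common column space for all QFIMs [1] | $\widetilde F_{ij}$ is linear in $\partial_jp$ |
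| Hessian | Explicit optimal unitary, ordered second derivatives, and regrouping of eigenvalue sums by cases [1] | Eq. (8), read by rows and by columns |
| Compilation | Two Hessian calculations with rank-one decompositions [1] | Both losses are squared distances |

For Theorem 1 alone the gain over Ref. [6] is small, since our proof is that argument with the Gram and orbit considerations removed. Little else can be removed. Apart from the product rule and linearity, we use only the invariance of $\mathfrak g$ under the gates, and the Methods show that this invariance is itself a special case of Theorem 1. The substantial savings are in the capacity and Hessian bounds.

Several ingredients come from control theory. The double-commutator form of the Hessian on the full unitary group is known [8], as are Hessian rank counts for controllable systems [9]. It is also known that a critical point in parameter space need not be critical on the group [10], which is the mechanism behind Proposition 1. The positive part of Proposition 2 adapts Krener's accessibility argument [11] to a fixed periodic order of gates.

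## IV. Methods

### Derivatives of the circuit

**Lemma 1.** *One has $\partial_jU=UA_j$, where $A_j(\boldsymbol\theta)\in\mathfrak g$ for all $\boldsymbol\theta$.*

*Proof.* For $A,B\in\mathfrak g$, Taylor expansion in $t$ gives Hadamard's formula

$$
e^{-tA}Be^{tA}=B+t[B,A]+\tfrac{t^2}{2!}[[B,A],A]+\cdots\in\mathfrak g. \tag{6}
$$

By the product rule, $A_j=W_1^{-1}\cdots W_{j-1}^{-1}\,G_j\,W_{j-1}\cdots W_1$. Apply Eq. (6) once for each gate. ∎

We combine the lemma with the following remark, which applies equally to rows.

> If the columns of a matrix are $\Lambda(x_1),\dots,\Lambda(x_M)$ for one linear map $\Lambda$ on a space $\mathcal V$, then its rank is at most $\dim\mathcal V$.

Indeed, all the columns lie in $\Lambda(\mathcal V)$.

### Proof of Theorem 1

Fix the depth and $\boldsymbol\theta$, and define the linear map $\Lambda:\mathfrak g_{\mathcal S}\to\mathbb R^M$ by

$$
\Lambda(A)_i=4\operatorname{Re}\,\langle\partial_i\phi_\mu|\bigl(1-|\phi_\mu\rangle\langle\phi_\mu|\bigr)UA|\psi_\mu\rangle .
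$$

By Lemma 1, column $j$ of $F_\mu$ is $\Lambda(A_j|_{\mathcal H_{\mathcal S}})$. Hence $\operatorname{rank}F_\mu\le\dim(\mathfrak g_{\mathcal S})$. ∎

### Proof of Theorem 2

We have $D_1\le\sum_\mu p_\mu R_\mu\le\dim(\mathfrak g_{\mathcal S})$. The first inequality is an equality at the point supplied by Definition 2.

Column $j$ of $\widetilde F$ is $\mathbb E[p^{-2}(\nabla p)\,\partial_jp]$, and $\partial_jp=2p_\mu\operatorname{Re}\langle\phi_\mu|E_yUA_j|\psi_\mu\rangle$. This is one linear function evaluated at $A_j|_{\mathcal H_{\mathcal S}}$, so $\operatorname{rank}\widetilde F\le\dim(\mathfrak g_{\mathcal S})$. ∎

### Proof of Theorem 3

Lemma 1 gives $\partial_j\widetilde O=[\widetilde O,A_j]$. Hence $\partial_i\mathcal L=\operatorname{Tr}([A_i,\sigma]\widetilde O)$, and

$$
\partial_j\partial_i\mathcal L=\operatorname{Tr}\bigl([\partial_jA_i,\sigma]\,\widetilde O\bigr)+\operatorname{Tr}\bigl([A_i,\sigma]\,[\widetilde O,A_j]\bigr). \tag{7}
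$$

Since $A_i$ takes values in the vector space $\mathfrak g$, so does $\partial_jA_i$. The first term therefore vanishes at $\boldsymbol\theta_*$ by Eq. (5), leaving

$$
[\nabla^2\mathcal L(\boldsymbol\theta_*)]_{ij}=\operatorname{Tr}\bigl([A_i,\sigma]\,[\widetilde O,A_j]\bigr). \tag{8}
$$

Write $[\mathfrak g,C]=\{[A,C]:A\in\mathfrak g\}$. Reading Eq. (8) by rows bounds the rank by $\dim[\mathfrak g,\sigma]$. Reading it by columns bounds the rank by $\dim[\mathfrak g,\widetilde O]$.

The commutator $[A,\sigma]=A\sigma+(A\sigma)^\dagger$ depends only on $A|_{\mathcal H_{\mathcal S}}$. Thus $\dim[\mathfrak g,\sigma]\le\dim(\mathfrak g_{\mathcal S})$, which is the first bound.

For the second, let $C$ be whichever of $\sigma$ and $\widetilde O$ has rank $r$. In an eigenbasis of $C$, every $[A,C]$ is a Hermitian matrix that vanishes on the $(d-r)\times(d-r)$ block belonging to $\ker C$, and on the other $r$ diagonal entries. Hence

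$$
\dim[\mathfrak g,C]\le d^2-(d-r)^2-r=2dr-r^2-r. \qquad ∎
$$

### Proof of Theorem 4

Each loss equals $\operatorname{Tr}[\Phi^\dagger\Phi]$, with

$$
\Phi=U-V\qquad\text{or}\qquad\Phi=\frac{U\otimes\overline U-V\otimes\overline V}{\sqrt2\,d},
$$

respectively. At a solution $\Phi=0$, so the Hessian has entries $2\operatorname{Re}\operatorname{Tr}[(\partial_i\Phi)^\dagger\partial_j\Phi]$. By Lemma 1, $\partial_j\Phi$ is one linear function evaluated at $A_j\in\mathfrak g$, and hence so is column $j$. ∎

### Why the invariance of the DLA is needed

Every proof of Theorem 1 also establishes the inclusion in Eq. (6). To see this, fix $A\in\mathfrak g$ and let $G_1,\dots,G_K$ be a basis of $\mathfrak g$ followed by $A$. Let two layers act on one half of a maximally entangled state, with $\theta_K=t$ and all other angles zero. Then $F_{ij}=(4/d)\operatorname{Tr}[A_i^\dagger A_j]$, whose rank is $\dim(\mathfrak g+e^{-tA}\mathfrak g\,e^{tA})$. Theorem 1 for this circuit says precisely that $e^{-tA}\mathfrak g\,e^{tA}\subseteq\mathfrak g$.

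## References

[1] M. Larocca, N. Ju, D. García-Martín, P. J. Coles and M. Cerezo, *Theory of overparametrization in quantum neural networks*, arXiv:2109.11676 (2021).

[2] T. Haug, K. Bharti and M. S. Kim, *Capacity and quantum geometry of parametrized quantum circuits*, PRX Quantum **2**, 040309 (2021).

[3] A. Abbas, D. Sutter, C. Zoufal, A. Lucchi, A. Figalli and S. Woerner, *The power of quantum neural networks*, Nature Computational Science **1**, 403 (2021).

[4] T. Haug and M. S. Kim, *Generalization of quantum machine learning models using quantum Fisher information metric*, arXiv:2303.13462 (2023).

[5] V. S. Ngairangbam and M. Spannowsky, *Equivalence of maximal and generic reachability for non-universal variational quantum circuits*, arXiv:2609.27053 (2026).

[6] M. Seksaria, A. Desu and A. Prabhakar, *Data informed ansatz selection for variational quantum circuits*, arXiv:2611.05079 (2026).

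[7] M. Jing, L. Zhang, Y. Zhao, H. Yao and X. Wang, *An agentic formalization for certified quantum neural network design*, arXiv:2607.12981 (2026).

[8] J. Dominy and H. Rabitz, *Volume fractions of the kinematic "near-critical" sets of the quantum ensemble control landscape*, arXiv:1102.5269 (2011).

[9] R. Chakrabarti and H. Rabitz, *Quantum control landscapes*, International Reviews in Physical Chemistry **26**, 671 (2007).

[10] A. N. Pechen and D. J. Tannor, *Are there traps in quantum control landscapes?*, Physical Review Letters **106**, 120402 (2011).

[11] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM Journal on Control **12**, 43 (1974).

---

## Supplementary Information

### I. Proof of Proposition 1

Let $X,Y,Z$ be the Pauli matrices, and set $\alpha=\pi/(2M+2)$ and $\mathbf n(\varphi)=(\sin\varphi,0,\cos\varphi)$. Take

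$$
H_1=\tfrac12(\sin\alpha\,X+\cos\alpha\,Z),\qquad H_2=\tfrac12Z,\qquad\sigma=|0\rangle\langle0|,\qquad O=2H_1 .
$$

Then $\mathfrak g=\mathfrak{su}(2)$. The Bloch vector starts at $\mathbf n(0)$ and is rotated alternately about $\mathbf n(\alpha)$ and $\mathbf n(0)$. The loss is the cosine of its final angle to $\mathbf n(\alpha)$.

**The QNN is overparametrized.** At $\boldsymbol\theta=(\pi/2,0,\dots,0)$ the final Bloch vector $\mathbf b$ lies outside the $xz$-plane. Its first two derivatives, $\mathbf n(\alpha)\times\mathbf b$ and $\mathbf n(0)\times\mathbf b$, are therefore independent. The QFIM has rank $2$, the maximum for a pure qubit.

**The loss is nonnegative.** The initial angle to the first axis is $\alpha$. A rotation preserves the angle to its own axis, and passing to the other axis increases the angle by at most $\alpha$. After $M$ gates the angle to $\mathbf n(\alpha)$ is at most $(M+1)\alpha=\pi/2$, so $\mathcal L\ge0$.

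**A minimizer.** Let $\boldsymbol\theta_*=(\pi,\dots,\pi)$. A half-turn about $\mathbf n(\beta)$ sends $\mathbf n(\varphi)$ to $\mathbf n(2\beta-\varphi)$, so undoing one layer sends $\mathbf n(\varphi)$ to $\mathbf n(\varphi+2\alpha)$. Pulled back to the input, the axis of gate $j$ becomes $\mathbf n(j\alpha)$ and the measurement axis becomes $\mathbf n(\pi/2)$. Therefore

$$
\mathcal L(\boldsymbol\theta_*+\boldsymbol\delta)=\mathbf n(\pi/2)\cdot Q_M(\delta_M)\cdots Q_1(\delta_1)\,\mathbf n(0),
$$

where $Q_j(\delta)$ is the rotation by $\delta$ about $\mathbf n(j\alpha)$. In particular $\mathcal L(\boldsymbol\theta_*)=0$, so $\boldsymbol\theta_*$ is a global minimizer.

**The Hessian.** For $i\le j$,

$$
\partial_i\partial_j\mathcal L(\boldsymbol\theta_*)=\mathbf n(\pi/2)\cdot\bigl(\mathbf n(j\alpha)\times(\mathbf n(i\alpha)\times\mathbf n(0))\bigr)=\sin(i\alpha)\cos(j\alpha).
$$

Divide each row $i$ by $\cos(i\alpha)>0$ and each column $j$ by $\cos(j\alpha)>0$. The entries become $\tan(\min\{i,j\}\alpha)$. Taking differences of consecutive rows gives a triangular matrix with diagonal entries $\tan(j\alpha)-\tan((j-1)\alpha)>0$. The rank is $M$. ∎

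### II. Proof of Proposition 2

**Setup.** Fix $\mu$, and put $\rho=|\psi_\mu\rangle\langle\psi_\mu|$ and $R=\dim[\mathfrak g,\rho]$. For $m\ge1$ let

$$
U_m=W_m\cdots W_1,\qquad \rho_m=U_m\rho U_m^\dagger,\qquad T_m(\boldsymbol\theta)=\operatorname{span}\{\partial_j\rho_m:j\le m\}.
$$

By Lemma 1 applied to $U_m$, and by Eq. (6),

$$
T_m\subseteq U_m[\mathfrak g,\rho]U_m^\dagger=[\mathfrak g,\rho_m],
$$

and this space has dimension $R$. Equation (2) can be written as $[F_\mu]_{ij}=2\operatorname{Tr}[\partial_i\rho_M\,\partial_j\rho_M]$, so $\operatorname{rank}F_\mu=\dim T_M$.

Let $r_m=\max_{\boldsymbol\theta}\dim T_m\le R$. This sequence is nondecreasing, because new angles can be set to zero. The maximum is attained on an open set $\Theta_m$ of full measure, because the minors of the Jacobian are real analytic.

**Growth of the rank.** We claim that $r_{m+K-1}=r_m$ implies $r_m=R$. Consider the vector space

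$$
\mathfrak h=\{A\in\mathfrak g:\ [A,\rho_m]\in T_m\text{ throughout }\Theta_m\}.
$$

It contains $G_m$, since $[G_m,\rho_m]=\partial_m\rho_m$. Appending $K-1$ gates with zero angles adds the derivatives $[G_j,\rho_m]$ for $m<j<m+K$. By assumption these cannot enlarge $T_m$ at a point of $\Theta_m$. So $\mathfrak h$ contains all $K$ generators.

Now let $A,B\in\mathfrak h$. Near any point of $\Theta_m$, a fixed choice of $r_m$ derivatives $\partial_j\rho_m$ is a basis of $T_m$. Expanding in this basis gives smooth local vector fields $\xi_A,\xi_B$ on parameter space with $\xi_A\rho_m=[A,\rho_m]$ and $\xi_B\rho_m=[B,\rho_m]$. Then

$$
(\xi_B\xi_A-\xi_A\xi_B)\rho_m=[A,[B,\rho_m]]-[B,[A,\rho_m]]=[[A,B],\rho_m].
$$

A commutator of vector fields is a vector field, so the left side lies in $T_m$. Thus $[A,B]\in\mathfrak h$. It follows that $\mathfrak h=\mathfrak g$ and $r_m=R$, as claimed.

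**The threshold.** By induction on $s$, the claim gives

$$
r_{1+(K-1)s}\ge\min\{r_1+s,R\}.
$$

In particular $R_\mu=R$. We have $r_1=\dim(\mathbb R[G_1,\rho])$, and $A\mapsto[A,\rho]$ induces a surjection from $\mathfrak g_{\mathcal S}/\mathbb RG_1$ onto $[\mathfrak g,\rho]/\mathbb R[G_1,\rho]$. Since $G_1$ is nonzero on $\mathcal H_{\mathcal S}$, this gives $R-r_1\le\dim(\mathfrak g_{\mathcal S})-1$.

Taking $s=\dim(\mathfrak g_{\mathcal S})-1$ shows that $r_M=R_\mu$ under the stated condition on $M$. Intersecting the full-measure sets $\Theta_M$ over the finitely many training states proves the first assertion.

**The example with $K=4$.** On four qubits, take the input $|0\rangle|0\rangle|+\rangle|+\rangle$ and

$$
H_1=Z_1+2Z_2,\qquad H_2=X_1+X_2,\qquad H_3=Z_3,\qquad H_4=Z_4 .
$$

Since $[H_1,[H_1,H_2]]=4X_1+16X_2$, the DLA contains $iX_1$ and $iX_2$ separately. Commutators with $iH_1$ give $iY_1$ and $iY_2$, and one more commutator gives $iZ_1$ and $iZ_2$. Hence

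$$
\mathfrak g=\mathfrak{su}(2)\oplus\mathfrak{su}(2)\oplus\mathfrak u(1)\oplus\mathfrak u(1),\qquad\dim(\mathfrak g)=8,
$$

and $R_\mu=\dim[\mathfrak g,\rho]=2+2+1+1=6$.

Consider $M=8$. The first gate contributes only a global phase. The two $H_3$ gates give the same derivative, and so do the two $H_4$ gates. The QFIM therefore has rank at most $5$ everywhere, and $M_c>8=\dim(\mathfrak g)$. ∎
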